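\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\tPhi}{\widetilde\Phi}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Logarithmic and Polynomial Rents in Markov Information Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
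\maketitle

\begin{abstract}
In a linear-quadratic-Gaussian Markov information process, agents who estimate the transition perceive a rent from disobeying the designer. Sezer (2026) bounded the cumulative rent by $O(\log^2T)$ for obedient agents under exogenous persistent excitation, and conjectured that a polylogarithmic bound survives endogenous excitation, off-path data and mutual tracking. We sharpen the bound and disprove the conjecture. We work with centred Gaussian shocks, a stable obedient feedback, and ridge estimates clipped to a compact set. Suppose the designer's disclosure rule converges to one with full-rank noise, the state has bounded mean square, and excitation outgrows $\log T$. Then the rent divided by $\log T$ converges almost surely to an explicit constant, even if agents deviate and anticipate one another. Under a stationary rule with singular noise, the rent is instead almost surely at least $\sqrt T$, up to logarithmic factors. This lower bound needs at least three agents, a common estimator with a generic prior, and a rank condition. It follows from a pathwise trade-off between rent and distortion that binds even a designer who knows the transition and adapts to the agents' errors. For agents who obey or whose models stay near the truth, the trade-off is attained up to logarithmic factors. With one agent it fails.
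\end{abstract}

\section{Introduction}
A Markov information process \cite{sezer} is an information-design problem in which far-sighted agents move a persistent state. The designer's recommendations are obedient under the true transition. An agent who has only estimated the transition will generally believe that some other action is better, and the gain it perceives is its \emph{rent}. We ask how fast the rent accumulates.

For the linear-quadratic-Gaussian (LQG) class, Theorem~11.3 of \cite{sezer} bounds the rent over $T$ stages by $O(\log^2T)$. Besides a regularity condition (L1), it makes three assumptions. Agents never carry out their deviations (L2). The information matrix of the data grows linearly (L3). Regressors are bounded and agents ignore one another's models (L4). Conjecture~11.4 there asserts that the rent is still $\tilde O(\log T)$ without (L2)--(L4).

We find that the answer turns on the noise in the recommendations. To evaluate a deviation, an agent must know the effect of actions on the state. If some combination of the recommendations is a fixed function of the observed variables, the data reveal that effect only through departures from this function. A departure comes either from the designer, who then distorts its rule, or from an agent, whose squared deviation is proportional to its rent. A small rent therefore deprives agents of the data they need to keep it small.

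This reasoning is not yet a proof, because the designer knows the transition. It can observe the agents' estimation error, steer it, and stop experimenting when the error happens to vanish. With one agent this strategy succeeds. We prove that with three or more agents it cannot, since the error is driven by a transient martingale.

Part~I (Sections~\ref{sec:model}--\ref{sec:upper}) sets out a model with deviations and mutual tracking, and proves the upper bounds. Part~II (Sections~\ref{sec:lower}--\ref{sec:example}) proves the trade-off, draws its consequences for design, and gives an explicit counterexample to the conjecture.

\section{Related Work and Positioning}
\subsection{Information design.}
Obedience and its covariance form are due to Bergemann and Morris \cite{bm13,bm16}, and were extended to multi-stage games in \cite{makris}. The model and the rent studied here are those of \cite{sezer}, whose theorem is the only earlier bound on the cumulative rent that we know. Static LQG design is treated as a semidefinite program in \cite{miyashita}, where optimality forces linear relations between actions and states. Proposition~\ref{prop:singular} is an elementary observation of that kind.

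\subsection{Least squares and learning in games.}
Part~I builds on the consistency theory of Lai and Wei \cite{laiwei}, the self-normalised bound of \cite{abbasi}, and small-ball bounds for Gram matrices \cite{smtjr}. Its limit law is a weighted version of the quadratic strong law for martingales \cite{bcf}. Logarithm laws for self-tuning regulators appear in \cite{guo,liu-str}. Learning in linear-quadratic games with injected exploration is analysed in \cite{chu}, and with a planner who probes unknown preferences in \cite{zhang}. Neither considers obedience or rents.

\subsection{Lower bounds in adaptive control.}
That a fixed feedback can hide parameters is classical \cite{polderman}. Balancing estimation error against exploration gives the $\sqrt T$ regret bounds of \cite{keskin,sf}, and Liu \cite{liu-ci} characterises the boundary between logarithmic and square-root local minimax regret. We borrow the idea of this balance, but those results do not apply here. They average over parameters unknown to the controller. Our designer knows the parameter, as a teacher does in machine teaching \cite{teaching}, and our bound holds almost surely at that one parameter. The proof combines recursive residuals \cite{bde} with an escape estimate in the spirit of Dvoretzky and Erd\H{o}s \cite{de}.

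\section{Contributions}
\begin{itemize}
\item We bound the rent in terms of the excitation that play actually generates, assuming only that the state has bounded mean square. Agents may deviate, use different ridge estimators and track one another. If the rule converges to one with full-rank noise and excitation outgrows $\log T$, we obtain the exact law $R_T/\log T\to c^\star$ (Theorem~\ref{thm:upper}).
\item For $n\ge3$ agents with a common estimator, under a rank condition and a generic prior, we prove that almost surely
\[
(1+R_T)(1+R_T+D_T)\ \ge\ T/(\log T)^p\qquad\text{for all large }T .
\]
Here $R_T$ is the cumulative rent and $D_T$ is the designer's distortion of a target rule with singular noise, whose own noise it retains (Theorem~\ref{thm:lower}).
\item Under the same conditions, and for agents who obey or whose models stay near the truth, a stationary rule has logarithmic rent if and only if its noise has full rank (Corollary~\ref{cor:dichotomy}). For such agents the trade-off is tight up to logarithms (Corollary~\ref{cor:frontier}). It fails for $n=1$ (Proposition~\ref{prop:one}).
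\item We refute Conjecture~11.4 of \cite{sezer} in a three-agent instance, at the designer's optimal rule (Example~\ref{ex:main}).
\end{itemize}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part I: When the Rent Is Logarithmic}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

\section{Agents Who Act on What They Learn}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Constants $c,c_0,c_1,\dots$ and those hidden in $\lesssim$ are positive and deterministic. Constants in $O(\cdot)$, and the threshold in ``for all large $t$'', may depend on the sample path.

\textbf{Primitives.} There are $n$ agents with discount factor $\delta\in(0,1)$ and payoffs
\[
u_i(s,\gamma,a)=-\Phi_{ii}a_i^2-2\sum_{j\ne i}\Phi_{ij}a_ia_j+2(\gamma_i+s_i)a_i+d_i(a_{-i},\gamma),
\]
where $s,\gamma,a\in\R^n$ and $d_i$ is a quadratic form. From a fixed $s_1$ the state follows
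\[
s_{t+1}=As_t+C\gamma_t+Ba_t+\varepsilon_t=\theta z_t+\varepsilon_t,\qquad \theta=[A\ C\ B],\quad z_t=(s_t,\gamma_t,a_t).
\]
The shocks $\gamma_t\sim N(0,\Sigma_\gamma)$, $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$ and $\nu_t\sim N(0,I)$ are all independent, with $\Sigma_\gamma,\Sigma_\varepsilon\succ0$. Let $\Fcal_t$ be the history before stage $t$, including $s_t$, and let $\Gcal_t=\Fcal_t\vee\sigma(\gamma_t,\nu_t)$.

\textbf{Timing.} In stage $t$ the designer announces a \emph{disclosure rule} $(L_t,\Sigma_t)$ and recommends
\[
a_t^\star=Ks_t+y_t,\qquad y_t=L_t\gamma_t+\Sigma_t^{1/2}\nu_t .
\]
Agent $i$ sees $s_t$ and $a^\star_{t,i}$ and acts. Then $z_t$ and $s_{t+1}$ become public. We call $\Sigma_t$ the \emph{noise} of the rule. For a rule $(L,\Sigma)$ we write $\Xi=L\Sigma_\gamma L^\top+\Sigma$ for the covariance of $y$.

Agents regard future rules as unaffected by their actions. This is exact when rules depend only on the date and past shocks, as they do in every policy we construct.

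\textbf{Obedience.} Suppose agent $i$ believes the transition is $(A',B',C')$ and expects everyone to obey. Put $F'=A'+B'K$. Its continuation value is $s^\top\Pi_i(F')s$ plus a constant, where $\Pi_i(F')$ is the symmetric matrix defined by
\[
s^\top\Pi_i(F')s=\sum_{k\ge0}\delta^k\,u_i(F'^ks,\,0,\,KF'^ks).
\]
Let $b_i'$ be column $i$ of $B'$, and let $H_i=\delta\,b_i'^\top\Pi_i(F')$. For a profile of models $\vartheta=(\vartheta^1,\dots,\vartheta^n)$ define three matrices, computing row $i$ under $\vartheta^i$:
\begin{equation}\label{eq:rows}
\rho_{i\cdot}=(I-\Phi K)_{i\cdot}+H_iF',\qquad \tPhi_{i\cdot}=\Phi_{i\cdot}-H_iB',\qquad \Psi_{i\cdot}=I_{i\cdot}+H_iC'.
\end{equation}
The agent's stage-plus-continuation payoff is quadratic in $a_i$, with leading coefficient $-\tPhi_{ii}$. Half its derivative at the recommendation is
\begin{equation}\label{eq:foc}
(\rho s)_i+r_i\,y_i/\Xi_{ii},\qquad r_i:=\cov\big(y_i,(\Psi\gamma-\tPhi y)_i\big).
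\end{equation}
\emph{At the truth} means that every $\vartheta^i$ equals $\theta$. The feedback $K$ is \emph{obedient} if $\rho=0$ and all $\tPhi_{ii}>0$ at the truth. A rule is obedient if $r=0$ at the truth. Write $F=A+BK$ and $\Pi_i=\Pi_i(F)$.

\textbf{Learning.} Agent $i$ has a regulariser $\lambda^i>0$ and a prior mean $\theta_0^i$, and runs ridge regression on the realised data. Its estimate satisfies
\begin{equation}\label{eq:ridge}
\hat\theta^i_t-\theta=\big(\lambda^i(\theta_0^i-\theta)+M_t\big)(\Lambda_t^i)^{-1},\qquad
\Lambda^i_t=\lambda^iI+\sum_{k<t}z_kz_k^\top,\qquad M_t=\sum_{k<t}\varepsilon_kz_k^\top .
\end{equation}
A raw estimate can make the continuation value infinite, so the agent clips it. Let $\Theta$ be the set of models whose coordinates $(F',B',C')$ lie in three given compact convex sets. These sets contain the true values in their interiors, and $\sqrt\delta F'$ has spectral radius below one throughout. The working model $\vartheta^i_t\in\Theta$ is obtained by projecting each coordinate of $\hat\theta^i_t$ onto its set.

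The following definition covers several ways in which agents may reason about one another.

\begin{definition}[Regular response]\label{def:regular}
Let $\Pcal$ be a compact set of obedient rules with all $\Xi_{ii}>0$. A \emph{response} specifies each agent's preferred deviation and rent as
\[
\Delta_i=(\kappa(\vartheta)s)_i+\beta_i(\vartheta,L,\Sigma)\,y_i,\qquad \Rent_i=\varphi_i(\vartheta)\,\Delta_i^2 .
\]
It is \emph{regular} if
\begin{enumerate}
\item[(i)] $\kappa,\beta,\varphi$ are $C^1$ on a neighbourhood of $\Theta^n\times\Pcal$, and $\varphi_i>0$;
\item[(ii)] $\kappa$ and $\beta$ vanish at the truth, for every rule in $\Pcal$;
\item[(iii)] $\|\rho(\vartheta)\|\lesssim\|\kappa(\vartheta)\|$ on $\Theta^n$.
\end{enumerate}
\end{definition}

Here are three regular responses. In each of them $\varphi_i=\tPhi_{ii}$.

\emph{Isolated agents} expect the others to obey. By \eqref{eq:foc}, $\kappa_{i\cdot}=\rho_{i\cdot}/\tPhi_{ii}$ and $\beta_i=r_i/(\tPhi_{ii}\Xi_{ii})$. This is the rent of \cite[Proposition~11.1]{sezer}. It is regular if all $\tPhi_{ii}>0$ on $\Theta^n$.

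\emph{Tracking agents} know one another's current models and anticipate the current deviations. Their first-order conditions equate $\sum_j\tPhi_{ij}\E[\Delta_j\mid s,y_i]$ with \eqref{eq:foc}. Hence $\kappa=\tPhi^{-1}\rho$ and $\beta=(\tPhi\circ\Xi)^{-1}r$, where $\circ$ is the entrywise product. If $\tPhi+\tPhi^\top\succ0$ on $\Theta^n$, both inverses exist, the second by the Schur product theorem, and the response is regular.

\emph{Far-sighted tracking agents} also expect the deviations to persist. Then $K'=K+\kappa$ solves $\rho(\vartheta;K')=0$, where \eqref{eq:rows} is computed with $K'$ in place of $K$. The formula for $\beta$ is the same, evaluated at $K'$. Suppose that at the truth $\partial\rho/\partial K'$ is invertible and $\tPhi+\tPhi^\top\succ0$. For small $\Theta$ the implicit function theorem gives (i) and (ii), and (iii) holds because $\rho$ is Lipschitz in $K'$.

\begin{assumption}[Standing assumptions]\label{ass:standing}
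The feedback $K$ is obedient and $F$ has spectral radius below one. The rule $(L_t,\Sigma_t)\in\Pcal$ is $\Fcal_t$-measurable and may depend on $\theta$. The response is regular. Actions are
\[
a_t=a_t^\star+\Omega_t\Delta_t,
\]
where $\Omega_t$ is any $\Fcal_t$-measurable diagonal matrix with entries in $[0,1]$.
\end{assumption}

Agents are \emph{on path} if $\Omega_t\equiv0$, and they act fully on their models if $\Omega_t\equiv I$. We write $\kappa_t,\beta_t$ for the values in stage $t$, and
\[
\Rent_t=\sum_i\Rent_{t,i},\qquad R_T=\sum_{t\le T}\Rent_t .
\]
By compactness, $|\Delta_t|^2\lesssim\Rent_t\lesssim|\Delta_t|^2$.

\section{Logarithmic Rent under Endogenous Excitation}\label{sec:upper}
Define the \emph{realised excitation} and the \emph{stability event} by
\[
\Ical_t=1+\sum_{k<t}\sigma_k^2,\quad \sigma_k^2=\lambda_{\min}\big(\cov(a_k\mid\Fcal_k,\gamma_k)\big),\qquad
\mathcal E=\Big\{\sum_{k\le t}|s_k|^2=O(t)\Big\}.
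\]
Both depend on the play of the designer and the agents. We start with two lemmas that use standard techniques.

\begin{lemma}[Martingale bounds]\label{lem:mart}
The following hold almost surely.
\begin{enumerate}
\item[(a)] Let $f_k$ be $\Gcal_k$-measurable, $m_t=\sum_{k<t}f_k^\top\varepsilon_k$ and $q_t=\sum_{k<t}|f_k|^2$. For all large $q$, $\sup\{m_t^2:q_t\le q\}\lesssim q\log\log q$.
\item[(b)] For all large $t$, $\max_{k\le t}\|(\hat\theta^i_k-\theta)(\Lambda^i_k)^{1/2}\|^2\lesssim\log(t+\Tr\Lambda^i_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\sigma^2=\lambda_{\max}(\Sigma_\varepsilon)$. For (a), apply the maximal inequality to the supermartingales $\exp(xm_t-\bar\sigma^2x^2q_t/2)$, $x\in\R$. The probability that $m_t^2>4\bar\sigma^22^j\log j$ at some $t$ with $q_t\le2^j$ is at most $2j^{-2}$, and Borel--Cantelli applies.

For (b), Theorem~1 of \cite{abbasi} states that each row $m$ of $M_k$ satisfies, with probability at least $1-\delta'$ and simultaneously for all $k$,
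\[
m(\Lambda_k^i)^{-1}m^\top\le\bar\sigma^2\big(\log(\det\Lambda^i_k/\det\Lambda^i_1)+2\log(1/\delta')\big).
\]
Let $\delta'\downarrow0$ and use \eqref{eq:ridge}.
\end{proof}

\begin{lemma}[Growth of the Gram matrix]\label{lem:gram}
Let $\zeta_k=(s_k,\gamma_k,\bar a_k)$ be $\Gcal_k$-measurable. Suppose that, given $\Fcal_k$, the pair $(\gamma_k,\bar a_k)$ is Gaussian with uniformly bounded covariance, and $\cov(\bar a_k\mid\Fcal_k,\gamma_k)\succeq\tau_k^2I$ for some $\Fcal_k$-measurable $\tau_k\lesssim1$. For each $b>0$ there are $c,c'$ such that, almost surely, for all large $t$ with $\sum_{k<t}|\zeta_k|^2\le bt$,
\[
\lambda_{\min}\Big(\sum_{k<t}\zeta_k\zeta_k^\top\Big)\ge c\sum_{k<t}\tau_k^2-c'\log t .
\]
If $\bar a_k$ is absent, the same holds with $\tau_k=1$.
\end{lemma}
\begin{proof}
Split a unit vector as $v=(v_s,v')$. The regression coefficient of $\bar a_k$ on $\gamma_k$ is bounded, so the variance of $v^\top\zeta_k$ given $\Fcal_k$ is $\gtrsim\tau_k^2|v'|^2$. A Gaussian variable $X$ of variance $\tau^2$ satisfies $\E e^{-X^2/2}\le(1+\tau^2)^{-1/2}$, whatever its mean. Hence, for some $c_1$,
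\[
\exp\Big(c_1|v'|^2\sum_{k<t}\tau_k^2-\tfrac12\sum_{k<t}(v^\top\zeta_k)^2\Big)
\]
is a supermartingale. The unit sphere has a $1/t$-net of size polynomial in $t$. By Markov's inequality and Borel--Cantelli, for all large $t$ and all $v$ in the net,
\begin{equation}\label{eq:net}
\sum_{k<t}(v^\top\zeta_k)^2\ge2c_1|v'|^2\sum_{k<t}\tau_k^2-c_2\log t .
\end{equation}
When $\sum_{k<t}|\zeta_k|^2\le bt$, rounding $v$ to the net changes both sides by a bounded amount. So \eqref{eq:net} holds for all unit $v$, with a larger $c_2$.

Given $\Gcal_{k-1}$, the state $s_k$ is Gaussian with covariance $\Sigma_\varepsilon$. The same argument therefore gives $\sum_{k<t}(v_s^\top s_k)^2\ge c_3|v_s|^2t-c_4\log t$. If $|v'|$ is below a small constant, use this bound in
\[
\sum_{k<t}(v^\top\zeta_k)^2\ge\tfrac12\sum_{k<t}(v_s^\top s_k)^2-|v'|^2bt .
\]
Otherwise use \eqref{eq:net}.
\end{proof}

We now define the constant in the limit law. Fix $(L,\Sigma)\in\Pcal$ with $\Sigma\succ0$. Let $(s,\gamma,y)$ have the stationary law under obedient play, and let $\Gamma\succ0$ be the covariance of $(s,\gamma,Ks+y)$. Let $J_i(Z;s,y)$ be the derivative of $\Delta_i$ at the truth when all models move in the same direction $Z\in\R^{n\times3n}$. Let $\mathcal N$ be an independent $n\times3n$ matrix of independent standard normal entries. Set
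\begin{equation}\label{eq:cstar}
c^\star=\sum_i\varphi_i(\theta,\dots,\theta)\ \E\Big[J_i\big(\Sigma_\varepsilon^{1/2}\mathcal N\,\Gamma^{-1/2};s,y\big)^2\Big].
\end{equation}
It does not depend on the priors, the regularisers or $\Omega_t$.

\begin{theorem}[Rent under endogenous excitation]\label{thm:upper}
Under Assumption~\ref{ass:standing} the following hold almost surely.
\begin{enumerate}
\item[(i)] On $\mathcal E$, $\ R_T=O\big(\log T\sum_{t\le T}1/\Ical_t\big)$.
\item[(ii)] Fix $(L,\Sigma)\in\Pcal$ with $\Sigma\succ0$. On the part of $\mathcal E$ where $(L_t,\Sigma_t)\to(L,\Sigma)$ and $\Ical_t/\log t\to\infty$,
\[
R_T/\log T\longrightarrow c^\star .
\]
\end{enumerate}
Moreover $c^\star>0$ if $\Pi_iF\ne0$ for some $i$.
\end{theorem}
\begin{proof}
\emph{Step 1 (estimation).} On $\mathcal E$ we have $\sum_{k\le t}(|z_k|^2+|y_k|^2)=O(t)$. Lemma~\ref{lem:gram}, with $\bar a_k=a_k$ and each integer $b$, shows that $\lambda_{\min}(\Lambda^i_t)$ is at least a positive multiple of $\Ical_t$ minus $O(\log t)$. So when $\Ical_t$ exceeds a large multiple of $\log t$, Lemma~\ref{lem:mart}(b) gives $\|\hat\theta^i_t-\theta\|^2=O(\log t/\Ical_t)$. Clipping is Lipschitz, fixes $\theta$ and has bounded range. Hence $\|\vartheta^i_t-\theta\|^2=O(\log t/\Ical_t)$ in all cases. By regularity,
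\[
\Rent_t=O\big((|s_t|^2+|y_t|^2)\log t/\Ical_t\big).
\]
Since $1/\Ical_t$ is non-increasing, summation by parts proves (i).

\emph{Step 2 (weighted averages).} From now on work on the event in (ii). By Step~1, $\hat\theta^i_t\to\theta$, so clipping is eventually inactive and $\kappa_t,\beta_t\to0$. Put $\psi_t=(s_t,\gamma_t,\nu_t)$ and $\xi_{t+1}=(\varepsilon_t,\gamma_{t+1},\nu_{t+1})$. Then $\psi_{t+1}=\mathsf F_t\psi_t+\xi_{t+1}$, where $\mathsf F_t$ is $\Fcal_t$-measurable and
\[
\mathsf F_t\to\mathsf F=\begin{pmatrix}F&C+BL&B\Sigma^{1/2}\\0&0&0\\0&0&0\end{pmatrix}.
\]
As $\mathsf F$ is stable, $|\psi_t|^2=O(\log t)$. Also $z_t$ and $y_t$ are convergent matrices times $\psi_t$. Let $\Gamma_\psi\succ0$ solve $\Gamma_\psi-\mathsf F\Gamma_\psi\mathsf F^\top=\cov(\xi)$.

For $\Gcal_t$-measurable weights $w_t\ge0$ put $S_T=\sum_{t\le T}w_t\psi_t\psi_t^\top$ and $W_T=\sum_{t\le T}w_t$. Expanding $\sum_{t\le T}w_t\psi_{t+1}\psi_{t+1}^\top$ gives
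\begin{equation}\label{eq:lyap}
S_T-\mathsf FS_T\mathsf F^\top=W_T\cov(\xi)+o(\Tr S_T)+O(1)+E_T+E_T'.
\end{equation}
Here $E_T=\sum_{t\le T}w_t(\psi_t\psi_t^\top-\psi_{t+1}\psi_{t+1}^\top)$, and $E'_T$ is a martingale whose increments have conditional variance $O(w_t^2\log t)$. Recall that a martingale converges on the event where these variances are summable. Recall also that $S\mapsto S-\mathsf FS\mathsf F^\top$ is invertible.

Take $w_t\equiv1$. Then $E_T=O(\log T)$, and $E_T'=o(T)$ by Kronecker's lemma. So $S_T/T\to\Gamma_\psi$, and therefore $\Lambda^i_t/t\to\Gamma$.

Next fix a matrix $V$ and take $w_t=m_t^2/t^2$, where $m_t=\Tr(V^\top M_t)$. The increments $\chi_t=\varepsilon_t^\top Vz_t$ of $m_t$ are $O(\log t)$, and $m_t^2=O(t\log\log t)$ by Lemma~\ref{lem:mart}(a). Thus $w_t=O(t^{-1}\log t)$ and $w_{t+1}-w_t=O(t^{-3/2}\log^2t)$. Both $E_T$ and $E_T'$ are then bounded, and \eqref{eq:lyap} yields
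\begin{equation}\label{eq:weighted}
S_T=W_T\Gamma_\psi+o(W_T)+O(1).
\end{equation}

\emph{Step 3 (quadratic strong law).} Telescoping $m_t^2/t$ gives
\[
\sum_{t\le T}\frac{m_t^2}{t(t+1)}=\sum_{t\le T}\frac{\chi_t^2}{t+1}+2\sum_{t\le T}\frac{m_t\chi_t}{t+1}-\frac{m_{T+1}^2}{T+1}.
\]
The left side is $W_T+O(1)$, and the last term is $O(\log\log T)$. In the first sum on the right, replacing $\chi_t^2$ by its conditional mean $z_t^\top V^\top\Sigma_\varepsilon Vz_t$ leaves a convergent martingale. Since $\Lambda^i_t/t\to\Gamma$, that sum is $(\Tr(V^\top\Sigma_\varepsilon V\Gamma)+o(1))\log T$. The second sum falls under Lemma~\ref{lem:mart}(a), with $q_{T+1}=O(\Tr S_T)=O(1+W_T)$, so it is $o(W_T)+O(1)$. Hence
\[
W_T/\log T\to\Tr(V^\top\Sigma_\varepsilon V\Gamma),
\]
which is the variance of $\Tr(V^\top\mathcal M)$ for $\mathcal M=\Sigma_\varepsilon^{1/2}\mathcal N\Gamma^{1/2}$. Combine this with \eqref{eq:weighted} and polarise in $V$. For every bilinear form $f$ we obtain
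\begin{equation}\label{eq:qsl}
\frac1{\log T}\sum_{t\le T}f(M_t/t,\psi_t)^2\to\E f(\mathcal M,\psi)^2,
\end{equation}
where $\psi\sim N(0,\Gamma_\psi)$ is independent of $\mathcal M$. In particular $\sum_{t\le T}\|M_t\|^2|\psi_t|^2/t^2=O(\log T)$.

\emph{Step 4 (rent).} By \eqref{eq:ridge}, $\hat\theta^i_t-\theta=M_t\Gamma^{-1}/t+o(\|M_t\|/t)+O(1/t)$ for every $i$. A first-order expansion gives
\[
\Delta_{t,i}=J_i\big(M_t\Gamma^{-1}/t;\ s_t,\ L\gamma_t+\Sigma^{1/2}\nu_t\big)+o(\|M_t\||\psi_t|/t)+O(|\psi_t|/t).
\]
The squares of the remainders sum to $o(\log T)$. Now \eqref{eq:qsl} proves (ii).

Finally, if $c^\star=0$ then the derivative of $\kappa$ vanishes in every common direction. By Definition~\ref{def:regular}(iii), so does that of $\rho$. But changing $b_i'$ by $h$ with $F'=F$ fixed changes $\rho_{i\cdot}$ by $\delta h^\top\Pi_iF$. So $\Pi_iF=0$ for all $i$.
\end{proof}

The pathwise conditions can be checked from primitives. Call the agents \emph{tame} if they are on path, or if the following holds over $\Theta^n\times\Pcal$ and all admissible $\Omega$: $|\beta_i|\le\frac12$, and the matrices $F+B\Omega\kappa$ are uniform contractions in a common norm. By continuity, agents are tame whenever $\Theta$ is small enough. For tame agents the state is a contraction driven by shocks of bounded mean square, and the noise in $a_t$ is $(I+\Omega_t\diag\beta_t)\Sigma_t^{1/2}\nu_t$. Therefore
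\begin{equation}\label{eq:tame}
\Pr(\mathcal E)=1,\qquad \sigma_t^2\ge\tfrac14\lambda_{\min}(\Sigma_t).
\end{equation}

\begin{remark}[The original hypotheses]
One logarithm can also be removed under (L1)--(L4) exactly as stated in \cite{sezer}. The proof there bounds the rent by a multiple of the squared estimation error, which by (L3) is $\lesssim(1+\|M_t\|^2)/t^2$. Bounded regressors and sub-Gaussian noise give $\E\exp(c\|M_t\|^2/t)\le2$. Apply Jensen's inequality with weights proportional to $1/t$, then Markov's inequality. For each $T$ this gives $\sum_{t=t_0}^T\Rent_t\lesssim\log T\,\log(2/\delta')$ with probability at least $1-\delta'$.
\end{remark}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part II: When the Rent Is Polynomial}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

\section{The Trade-off between Rent and Distortion}\label{sec:lower}
Fix a \emph{target rule} $(L^\circ,\Sigma^\circ)$ with $\Sigma^\circ$ singular. Let the columns of $U$ be an orthonormal basis of $\ker\Sigma^\circ$. The designer's \emph{distortion} is
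\[
D_T=\sum_{t\le T}\big|U^\top(y_t-L^\circ\gamma_t)\big|^2 .
\]
It is zero if the designer always uses the target.

\begin{assumption}[Environment for the lower bound]\label{ass:lower}
\leavevmode
\begin{enumerate}
\item[(N1)] $n\ge3$, and every $\Pi_iF$ is invertible.
\item[(N2)] The agents share a regulariser $\lambda$ and a prior mean $\theta_0$, with
\[
(\theta_0-\theta)\,[\,-K\ \ {-L^\circ}\ \ I\,]^\top U\ne0 .
\]
\item[(N3)] $\Sigma_t\succeq c\,\Sigma^\circ$ for all $t$ and some $c>0$.
\end{enumerate}
\end{assumption}

Condition (N2) excludes only a Lebesgue-null set of priors. Condition (N3) is vacuous for a noise-free target. We assume neither $\mathcal E$ nor tameness.

The dimension enters through the next lemma. A process driven by isotropic noise cannot be brought back near the origin once its variance is large, unless it has a substantial drift.

\begin{lemma}[Escape with drift]\label{lem:escape}
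Let $n\ge3$ and $Z_{k+1}=Z_k+g_k(\xi_k-\mu_k)$ in $\R^n$. Suppose that $Z_k$, $g_k\in\R$ and $\mu_k$ are $\Gcal_k$-measurable, and that $\xi_k\sim N(0,I)$ is $\Gcal_{k+1}$-measurable and independent of $\Gcal_k$. For all $q,r>0$ and $\eta\ge0$,
\[
\Pr\Big(\exists t:\ \sum_{k<t}g_k^2\ge q,\ \ \sum_{k<t}|\mu_k|^2\le\eta,\ \ |Z_t|\le r\Big)\le e^{\eta/2}\Big(\frac{(n+1)r^2}{q}\Big)^{1/4}.
\]
If $\mu_k\equiv0$ and $Z_1\ne0$ is fixed, then $\inf_t|Z_t|>0$ almost surely.
\end{lemma}
\begin{proof}
Let $f(z,u)=\E|z+\sqrt u\,\xi|^{-1}$ with $\xi\sim N(0,I)$. Since $|z|^{-1}$ is superharmonic for $n\ge3$, $f$ is non-increasing in $u$. In particular, when $\mu_k\equiv0$ the process $|Z_t|^{-1}$ is a non-negative supermartingale, which proves the last claim.

We also have
\[
(|z|^2+nu)^{-1/2}\le f(z,u)\le f(0,u)\le u^{-1/2}.
\]
The first inequality is Jensen's. The second holds because a convolution of radially decreasing functions is largest at the origin. The third follows from $\E|\xi|^{-2}=1/(n-2)$.

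Put $u_t=\max(q-\sum_{k<t}g_k^2,\ r^2)$. Then $u_{k+1}$ is $\Gcal_k$-measurable and $u_{k+1}+g_k^2\ge u_k$. A Gaussian change of measure and Cauchy--Schwarz give
\begin{align*}
\E\big[f(Z_{k+1},u_{k+1})^{1/2}\mid\Gcal_k\big]
&=\E\big[f(Z_k+g_k\xi_k,u_{k+1})^{1/2}e^{-\mu_k^\top\xi_k-|\mu_k|^2/2}\mid\Gcal_k\big]\\
&\le f(Z_k,u_{k+1}+g_k^2)^{1/2}e^{|\mu_k|^2/2}\ \le\ f(Z_k,u_k)^{1/2}e^{|\mu_k|^2/2}.
\end{align*}
So $f(Z_t,u_t)^{1/2}\exp(-\frac12\sum_{k<t}|\mu_k|^2)$ is a supermartingale. It starts at most at $q^{-1/4}$. On the event in question it reaches at least $((n+1)r^2)^{-1/4}e^{-\eta/2}$. The maximal inequality completes the proof.
\end{proof}

\begin{theorem}[Rent--distortion trade-off]\label{thm:lower}
Under Assumptions~\ref{ass:standing} and~\ref{ass:lower} there is a deterministic $p<\infty$ such that, almost surely, for all large $T$,
\begin{equation}\label{eq:tradeoff}
(1+R_T)(1+R_T+D_T)\ \ge\ \frac{T}{(\log T)^p}.
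\end{equation}
If the agents are on path, the second factor can be replaced by $1+D_T$.
\end{theorem}

In outline, the agents' score in the unexcited directions is transient, so it cannot be made small. It can only be cancelled by correlating actions with the other regressors. While the rent is small, that correlation can hardly change. It must then be maintained, and maintaining it takes departures from the target at a constant rate.

\begin{proof}
All statements below hold almost surely. We drop the agent index from the common estimator.

\emph{Step 1 (partialling out).} Complete $U$ to an orthogonal matrix $[U_1\ U]$ and set
\[
x_t=\big(s_t,\ \gamma_t,\ U_1^\top(a_t-Ks_t-L^\circ\gamma_t)\big),\qquad e_t=U^\top(a_t-Ks_t-L^\circ\gamma_t).
\]
Then $(x_t,e_t)=\mathsf Tz_t$ for an invertible matrix $\mathsf T$. In these coordinates a model becomes $\theta'\mathsf T^{-1}=[F',\ C'+B'L^\circ,\ B'U_1,\ B'U]$. Partition
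\[
\mathsf T\Lambda_t\mathsf T^\top=\begin{pmatrix}P_t&Q_t\\Q_t^\top&V_t\end{pmatrix},\qquad
\big(\lambda(\theta_0-\theta)+M_t\big)\mathsf T^\top=[X_t\ \ Y_t].
\]
We have $Y_{t+1}=Y_t+\varepsilon_te_t^\top$, and $Y_1\ne0$ by (N2). Define
\[
v_t=\Tr V_t=v_1+\sum_{k<t}|e_k|^2,\quad G_t=P_t^{-1}Q_t,\quad N_t=Y_t-X_tG_t,\quad \widetilde B_t=(\hat B_t-B)U,
\]
and note that $v_1>0$. Block elimination in \eqref{eq:ridge} gives
\begin{equation}\label{eq:normal}
N_t=\widetilde B_t\big(V_t-Q_t^\top P_t^{-1}Q_t\big),\qquad
(\hat\theta_t-\theta)\mathsf T^{-1}=\big[X_tP_t^{-1}-\widetilde B_tG_t^\top,\ \ \widetilde B_t\big].
\end{equation}
The Schur complement lies between $0$ and $V_t$. Hence
\begin{equation}\label{eq:three}
\|N_t\|\le v_t\|\widetilde B_t\|,\qquad \lambda_{\min}(P_t)\|G_t\|^2\le v_t,\qquad
\|\hat F_t-F\|\le\|X_tP_t^{-1}\|+\|\widetilde B_t\|\|G_t\|.
\end{equation}
With $g_t=(e_t-G_t^\top x_t)/(1+x_t^\top P_t^{-1}x_t)$, the Sherman--Morrison formula gives
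\begin{equation}\label{eq:updates}
G_{t+1}-G_t=P_t^{-1}x_tg_t^\top,\qquad N_{t+1}-N_t=(\varepsilon_t-X_tP_t^{-1}x_t)\,g_t^\top .
\end{equation}

\emph{Step 2 (calm blocks).} We claim there is $c_0\in(0,1]$ such that, for all large $t$ with $R_t\le c_0t$,
\begin{equation}\label{eq:calm}
\sum_{k\le t}|z_k|^2\lesssim t,\quad \lambda_{\min}(P_t)\gtrsim t,\quad \|X_t\|^2\lesssim t\log\log t,\quad
\max_{k\le t}\|(\hat\theta_k-\theta)\Lambda_k^{1/2}\|^2\lesssim\log t .
\end{equation}
Since $|a_k-a_k^\star|^2\lesssim\Rent_k$ and $F$ is stable, the law of large numbers gives $\sum_{k\le t}|z_k|^2\lesssim t+R_t$. This is the first bound, and the last two follow from Lemma~\ref{lem:mart}.

For the second bound, let $x_k^\star$ be $x_k$ with $a_k^\star$ in place of $a_k$. By (N3), Lemma~\ref{lem:gram} applies to $x_k^\star$ with constant $\tau_k$, whenever $R_t\le t$. Also $x_kx_k^\top\succeq\frac12x_k^\star x_k^{\star\top}-|x_k-x_k^\star|^2I$. So $\lambda_{\min}(P_t)\ge ct-c'R_t$, and a small $c_0$ proves the claim.

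Call $j$ \emph{calm} if $R_{2^{j+1}}\le c_02^{j-1}$. For large calm $j$, \eqref{eq:calm} holds at all $t\in[2^{j-1},2^{j+1}]$.

\emph{Step 3 (the score stays large).} Apply Lemma~\ref{lem:escape} to each column of $\Sigma_\varepsilon^{-1/2}Y_t$, with zero drift, $q=2^l$ and $r^2=2^l/l^8$. The probabilities are $\lesssim l^{-2}$, so only finitely many of these events occur. At each $t$, some column has accumulated variance at least $(v_t-v_1)/n$. Thus $\|Y_t\|^2\gtrsim v_t/\log^8v_t$ whenever $v_t$ is large. For the remaining $t$, apply the last claim of the lemma to a non-zero column of $Y_1$. We obtain a random $c_*>0$ with
\begin{equation}\label{eq:Y}
\|Y_t\|^2\ge c_*\,v_t/\log^8(2+v_t)\qquad\text{for all }t.
\end{equation}

\emph{Step 4 (a small $N$ freezes $G$).} We show that there is a deterministic $p_1>0$ such that, for all large calm $j$, all $t\in[2^j,2^{j+1})$ and all $t'\in[2^{j-1},t]$,
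\begin{equation}\label{eq:freeze}
\|G_t-G_{t'}\|^2\lesssim2^{-j}j^{p_1}\big(\|N_t\|^2+2^{-j}\big).
\end{equation}
By \eqref{eq:updates}, each column of $\Sigma_\varepsilon^{-1/2}N_k$ has the form required by Lemma~\ref{lem:escape}, with drift $\mu_k=\Sigma_\varepsilon^{-1/2}X_kP_k^{-1}x_k$. For large calm $j$, \eqref{eq:three} and \eqref{eq:calm} give $\|G_k\|\lesssim1$ on the range $2^{j-1}\le k<2^{j+1}$. Summing over this range,
\[
\sum_k|\mu_k|^2\le c_1\log j,\qquad \sum_k|g_k|^2\le4^j,
\]
with $c_1$ deterministic.

For every $j$, apply the lemma from date $2^{j-1}$ with
\[
\eta=c_1\log j,\qquad q=2^l\quad(-j\le l\le2j),\qquad r^2=q\,j^{-2c_1-12}.
\]
Each event has probability $\lesssim j^{-3}$, and there are $\lesssim j$ of them. By Borel--Cantelli, none occurs for large $j$.

Let $j$ be large and calm. The variance a column accumulates over $[2^{j-1},t)$ is either below $2^{-j}$ or lies in $[q,2q)$ for one of these $q$. In the second case the squared norm of the column at date $t$ exceeds $r^2$. With $p_1=2c_1+12$ it follows that
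\[
\sum_{2^{j-1}\le k<t}|g_k|^2\lesssim j^{p_1}\|N_t\|^2+2^{-j}.
\]
By \eqref{eq:updates}, \eqref{eq:calm} and Cauchy--Schwarz, $\|G_t-G_{t'}\|^2$ is $\lesssim2^{-j}$ times this sum. This proves \eqref{eq:freeze}.

\emph{Step 5 (a date with a small response).} We show that for every large calm $j$ there is $t_j\in[2^j,2^{j+1})$ with
\begin{equation}\label{eq:good}
\|\kappa_{t_j}\|^2\lesssim2^{-j}\big(R_{2^{j+1}}+j\big).
\end{equation}
Let $i$ index the longest row of $\kappa_{t-1}$. Given $\Gcal_{t-1}$, the variable $(\kappa_{t-1}s_t)_i$ is Gaussian with variance $\gtrsim\|\kappa_{t-1}\|^2$. So $|(\kappa_{t-1}s_t)_i|\ge c\|\kappa_{t-1}\|$ with conditional probability at least $\frac12$. Given $\Fcal_t$, the variable $\beta_{t,i}y_{t,i}$ is symmetric. So $|\Delta_{t,i}|\ge|(\kappa_ts_t)_i|$ with conditional probability at least $\frac12$.

By Azuma's inequality and Borel--Cantelli, both events occur on at least one fifth of the dates in $[2^j,2^{j+1})$, for all large $j$. Since $\kappa_t$ is a Lipschitz function of $\hat\theta_t$, on those dates
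\begin{equation}\label{eq:kappa}
\|\kappa_t\|\lesssim\sqrt{\Rent_t}+(1+|s_t|)\,\|\hat\theta_t-\hat\theta_{t-1}\| .
\end{equation}
The recursive form of ridge regression is
\[
\hat\theta_{k+1}-\hat\theta_k=\frac{\big(\varepsilon_k-(\hat\theta_k-\theta)z_k\big)z_k^\top\Lambda_k^{-1}}{1+z_k^\top\Lambda_k^{-1}z_k},
\qquad
\Tr\Lambda_k^{-1}-\Tr\Lambda_{k+1}^{-1}=\frac{|\Lambda_k^{-1}z_k|^2}{1+z_k^\top\Lambda_k^{-1}z_k}.
\]
By Cauchy--Schwarz,
\[
\|\hat\theta_{k+1}-\hat\theta_k\|^2\le\big(|\varepsilon_k|^2+\|(\hat\theta_k-\theta)\Lambda_k^{1/2}\|^2\big)\big(\Tr\Lambda_k^{-1}-\Tr\Lambda_{k+1}^{-1}\big).
\]
The first factor is $\lesssim j$ for $k<2^{j+1}$, and the second telescopes.

The averages of $\Rent_t$, $|s_t|^2$ and $\|\hat\theta_t-\hat\theta_{t-1}\|^2$ over the block are therefore $\lesssim2^{-j}R_{2^{j+1}}$, $\lesssim1$ and $\lesssim2^{-j}j$, respectively. Each quantity exceeds twenty times its average on at most one twentieth of the dates. Since $\frac3{20}<\frac15$, some date satisfying \eqref{eq:kappa} avoids all three exceptions. This proves \eqref{eq:good}.

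\emph{Step 6 (from the response to the model error).} Let $\bar F_t,\bar B_t$ be the clipped estimates. Since $\rho=0$ at the truth, row $i$ of $\rho(\vartheta_t)$ equals
\[
\delta\big(\bar b_{t,i}^\top\Pi_i(\bar F_t)\bar F_t-b_i^\top\Pi_iF\big).
\]
By (N1) and Definition~\ref{def:regular}(iii),
\[
\|\bar B_t-B\|\lesssim\|\rho(\vartheta_t)\|+\|\bar F_t-F\|\lesssim\|\kappa_t\|+\|\hat F_t-F\|.
\]
Since $B$ is interior to its clipping set, $\|\bar B_t-B\|\gtrsim\min(\|\hat B_t-B\|,1)$. When \eqref{eq:calm} holds we also have $\|\hat B_t-B\|^2\lesssim\log t$. So $\|\widetilde B_t\|^2\lesssim\log t\,\|\bar B_t-B\|^2$, and \eqref{eq:three} gives
\begin{equation}\label{eq:B}
\|\widetilde B_t\|^2\lesssim\log t\,\Big(\|\kappa_t\|^2+\frac{\log t}t+\frac{v_t}t\|\widetilde B_t\|^2\Big).
\end{equation}

\emph{Step 7 (conclusion).} Let $T$ be large, and put
\[
\ell=\log T,\qquad p_2=p_1+14,\qquad \epsilon=\ell^{-p_2}/(1+R_T).
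\]
Suppose, for a contradiction, that $v_T<\epsilon T\ell^{-10}$.

Let $j_0$ be the largest $j\ge0$ with $2^j\le T$ and $v_{2^j}\ge\epsilon2^j$. It exists because $v_1\ge\epsilon$. Let $j_1$ be the largest $j$ with $2^{j+1}\le T$. Since $\epsilon2^{j_0}\le v_T<\epsilon T\ell^{-10}$, we have $j_0\le j_1$. For $j_0\le j\le j_1$, maximality of $j_0$ gives
\[
v_1\le v_{2^{j+1}}<\epsilon2^{j+1},\qquad\text{hence}\qquad 2^j\gtrsim\ell^{p_2}(1+R_T).
\]
All these $j$ are therefore large and calm, and Steps~4--6 apply to them.

At $t=t_j$ we have $v_t/t\le2\epsilon\le2\ell^{-p_2}$, so the last term of \eqref{eq:B} can be absorbed on the left. With \eqref{eq:good} this gives $\|\widetilde B_{t_j}\|^2\lesssim\ell^2\,2^{-j}(1+R_T)$. By \eqref{eq:three},
\begin{equation}\label{eq:Nsmall}
\|N_{t_j}\|^2\lesssim(\epsilon2^j)^2\,\ell^2\,2^{-j}(1+R_T)=\epsilon2^j\ell^{2-p_2}.
\end{equation}
Also $2^{-j}\lesssim\epsilon\le\ell^{-p_2}\lesssim\epsilon2^j\ell^{-p_2}$. So \eqref{eq:freeze} yields $\|G_{t_j}-G_{t_{j-1}}\|^2\lesssim\epsilon\ell^{-12}$ for $j_0<j\le j_1$. There are $\lesssim\ell$ such indices, so
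\begin{equation}\label{eq:drift}
\|G_{t_{j_1}}-G_{t_{j_0}}\|\lesssim\sqrt\epsilon\,\ell^{-5}.
\end{equation}

At $t=t_{j_0}$ we have $\epsilon2^{j_0}\le v_t\le T$, so \eqref{eq:Y} gives $\|Y_t\|^2\gtrsim c_*\epsilon2^{j_0}\ell^{-8}$. By \eqref{eq:Nsmall}, $N_t$ is negligible in comparison. Since $X_tG_t=Y_t-N_t$ and $\|X_t\|^2\lesssim2^{j_0}\ell$,
\[
\|G_{t_{j_0}}\|\gtrsim\sqrt{c_*\epsilon}\,\ell^{-9/2}.
\]
By \eqref{eq:drift} the same lower bound holds at $t_{j_1}$, and $t_{j_1}>T/4$. Then \eqref{eq:three} and \eqref{eq:calm} give $v_T\gtrsim c_*\epsilon T\ell^{-9}$. For large $T$ this contradicts our supposition.

Hence $(1+R_T)v_T\ge T\ell^{-p_2-10}$ for all large $T$. Finally $v_T\lesssim1+D_T+R_T$ in general, and $v_T\le v_1+D_T$ on path. The theorem follows with $p=p_2+11$.
\end{proof}

\begin{remark}[Scope]\label{rem:scope}
The proof uses only that the rules are bounded and that $\beta_t$ is $\Fcal_t$-measurable. It therefore covers rules that tell some agent nothing ($\Xi_{ii}=0$), and rules that are not obedient.

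It also covers a designer who adapts the feedback to the agents' beliefs. Suppose it recommends $K_ts_t+y_t$ with $K_t$ measurable with respect to $\Fcal_t$, that $\kappa$ is Lipschitz in $K_t$, and that $\varphi_i$ stays bounded below. Put $\Rent'_t=\Rent_t+\|K_t-K\|^2|s_t|^2$, and let $\kappa_t$ be evaluated at $K$. The rent enters the proof only through $|a_t-Ks_t-y_t|^2\lesssim\Rent_t$ and, on the events of Step~5, through $(\kappa_ts_t)_i^2\lesssim\Rent_t$. Both hold for $\Rent'_t$. So \eqref{eq:tradeoff} holds with $\Rent'_t$ in place of $\Rent_t$.
\end{remark}

\section{Consequences for the Designer}
For stationary rules the two theorems leave nothing between logarithmic and square-root growth.

\begin{corollary}[Stationary dichotomy]\label{cor:dichotomy}
Under Assumption~\ref{ass:standing}, let the designer use one rule $(L,\Sigma)$ in every stage.
\begin{enumerate}
\item[(i)] If $\Sigma\succ0$ and the agents are tame, then $R_T/\log T\to c^\star$ almost surely.
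\item[(ii)] If $\Sigma$ is singular and (N1), (N2) hold with this rule as target, then almost surely $1+R_T\ge\sqrt T/(\log T)^{p/2}$ for all large $T$. On path, $1+R_T\ge T/(\log T)^p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper} and \eqref{eq:tame}. Part (ii) is Theorem~\ref{thm:lower} with $D_T=0$.
\end{proof}

An optimising designer typically chooses a singular rule.

\begin{proposition}[Optimal rules have singular noise]\label{prop:singular}
Fix $K$, and let the designer maximise the long-run average of a quadratic payoff over all stationary obedient rules, under obedient play. Either all such rules have the same value, or every optimal rule has singular noise.
\end{proposition}
\begin{proof}
The value is affine in the joint covariance of $(\gamma,y)$. By \eqref{eq:foc}, the obedient covariances form the intersection of the positive semidefinite cone with an affine space. If $\Sigma\succ0$, the covariance is positive definite and hence interior relative to that affine space. An affine function maximised at such a point is constant on the space.
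\end{proof}

The designer can lower the rent by moving away from the target without giving up obedience. Suppose the target is obedient with all $\Xi_{ii}>0$, and that $\tPhi$ and $\Psi$ are invertible at the truth. Put $L^{\mathrm f}=\tPhi^{-1}\Psi$. By \eqref{eq:foc}, both full disclosure $(L^{\mathrm f},0)$ and the rule
\[
(L^1,\Sigma^1)=\big(\tfrac12L^{\mathrm f},\ \tfrac14L^{\mathrm f}\Sigma_\gamma L^{\mathrm f\top}\big)
\]
are obedient, and $\Sigma^1\succ0$.

For $\pi\in[0,\frac12]$, the \emph{$\pi$-mixture} is the rule whose joint covariance of $(\gamma,y)$ is $1-\pi$ times that of the target plus $\pi$ times that of $(L^1,\Sigma^1)$. It is obedient because $r$ is linear in the covariance. Its noise is at least $(1-\pi)\Sigma^\circ+\pi\Sigma^1$, by concavity of the Schur complement. Under it, $U^\top(y-L^\circ\gamma)$ has covariance $\pi\Upsilon$ for a fixed $\Upsilon\succ0$. In the rest of this section we assume that these mixtures exist and belong to $\Pcal$.

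\begin{corollary}[The frontier]\label{cor:frontier}
Suppose Assumption~\ref{ass:standing}, (N1) and (N2) hold, and let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If the agents are tame, the mixtures with $\pi_t=\frac12t^{\alpha-1}$ satisfy (N3) and give $D_T=O(T^\alpha)$ and $R_T=O(T^{1-\alpha}\log^2T)$ almost surely.
\item[(ii)] Suppose the agents are on path, or $\alpha\ge\frac12$. Under any policy satisfying (N3), almost surely on the event $D_T=O(T^\alpha)$, we have $1+R_T\ge T^{1-\alpha}/(\log T)^{p+1}$ for all large $T$.
\end{enumerate}
In particular, with tame agents the least growth rate of $R_T+D_T$ over policies satisfying (N3) is $\sqrt T$, up to logarithmic factors.
\end{corollary}
\begin{proof}
In (i), $D_T$ is a sum of i.i.d.\ integrable variables with non-increasing weights $\pi_t$. The law of large numbers and summation by parts give $D_T=O(\sum_{t\le T}\pi_t)=O(T^\alpha)$. By \eqref{eq:tame}, $\Ical_t\gtrsim t^\alpha$, so Theorem~\ref{thm:upper}(i) bounds $R_T$.

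On path, (ii) is immediate from Theorem~\ref{thm:lower}. For $\alpha\ge\frac12$, either $R_T\ge T^\alpha\ge T^{1-\alpha}$, or the second factor in \eqref{eq:tradeoff} is $O(T^\alpha)$. The last claim combines \eqref{eq:tradeoff} with (i) at $\alpha=\frac12$.
\end{proof}

It is suggested in \cite{sezer} that a designer might slow the growth of the rent by exciting less. Under the assumptions of Corollary~\ref{cor:frontier}, less excitation has the opposite effect.

Theorem~\ref{thm:lower} needs some restriction on the dimension. With a single agent, the designer can use its knowledge of $\theta$ to escape the trade-off.

\begin{proposition}[One agent]\label{prop:one}
Under Assumption~\ref{ass:standing}, let $n=1$, let the agent be on path, and let the target be full disclosure. There is an obedient policy with $\sup_TD_T<\infty$ and $R_T=O(\log T\log\log T)$ almost surely.
\end{proposition}
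\begin{proof}
Use the notation of Step~1 above, which does not need $n\ge3$. Play the mixture with $\pi_t=\pi_0\min(1,Y_t^2)$, where $Y_t=Y_1+\sum_{k<t}\varepsilon_k(y_k-L^\circ\gamma_k)$ depends only on past shocks. Then
\[
Y_{t+1}=Y_t+c\min(1,|Y_t|)\,\xi_t,
\]
where $c^2=\pi_0\Upsilon\Sigma_\varepsilon$ and the $\xi_t$ are i.i.d.\ products of two independent standard normals. By symmetry of $\xi$, for small $\pi_0$,
\[
\E\log|1+c\xi|=\tfrac12\E\log|1-c^2\xi^2|\le\tfrac{c^2}2\,\E\big[\xi^2(1_{|c\xi|>1}-1_{|c\xi|\le1})\big]<0 .
\]
Outside $(-1,1)$, $Y_t$ is a centred random walk with finite variance and a density, so it returns to $(-1,1)$. Inside, $\log|Y_t|$ is a random walk with negative drift. At each visit it therefore has a fixed positive probability of never leaving again. Hence $Y_t\to0$ exponentially fast almost surely, and so does $e_t$.

It follows that $D_T$ and $Q_t$ are bounded. No deviation is played, so \eqref{eq:calm} holds for all large $t$. Thus $G_t=O(1/t)$ and $N_t^2=O(t^{-1}\log\log t)$. The Schur complement in \eqref{eq:normal} is at least its positive initial value. So $\|\hat\theta_t-\theta\|^2=O(t^{-1}\log\log t)$, and regularity and summation by parts bound $R_T$.
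\end{proof}

\section{A Worked Example: The Conjecture Fails at the Optimum}\label{sec:example}
\begin{example}[Three agents]\label{ex:main}
Let $n=3$ and $\phi=8/(8-\delta)$, and take
\[
\Phi=\phi I,\quad A=B=\tfrac14I,\quad C=0,\quad \Sigma_\gamma=\Sigma_\varepsilon=I,\quad d_i=-\sum_{j\ne i}a_j^2,\quad K=I .
\]
Then $F=\frac12I$. The matrix $\Pi_i$ is diagonal, with $i$-th entry $(2-\phi)/(1-\delta/4)=\phi$ and other entries $-1/(1-\delta/4)$. So (N1) holds. By \eqref{eq:rows}, at the truth
\[
\rho=(1-\phi+\delta\phi/8)I=0,\qquad \Psi=I,\qquad \tPhi=\tilde\phi I\ \text{ with }\ \tilde\phi=\phi(1-\delta/16)>0 .
\]
Thus $K$ is obedient. The discount factor is free, so for small $\delta$ the contraction condition (L1) of \cite{sezer} holds.

Give the designer the payoff $a^\top\gamma$. A rule is obedient exactly when $\E[y_i\gamma_i]=\tilde\phi\,\E[y_i^2]$ for all $i$, and then
\[
\E[a^{\star\top}\gamma]=3/\tilde\phi-\tilde\phi\,\E|y-\gamma/\tilde\phi|^2 .
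\]
So full disclosure, $(L^\circ,\Sigma^\circ)=(I/\tilde\phi,0)$, is the unique optimal rule. Under obedient play, $\tilde\phi\,\E D_T$ is exactly the designer's expected loss.

Let the prior mean be correct about $A$ and $C$, and equal to $B+hI$ for $B$, where $h\ne0$ is arbitrarily small. Then (N2) holds. Take any $\Theta$ on which $\tPhi+\tPhi^\top\succ0$. Let the agents track one another and act fully on their models, so that they learn from off-path data and the only excitation is what play itself creates. Under the optimal rule, Corollary~\ref{cor:dichotomy} gives
\[
1+R_T\ge\sqrt T/(\log T)^{p/2}\qquad\text{for all large }T,\text{ almost surely.}
\]
This disproves Conjecture~11.4 of \cite{sezer}. Moreover, by \eqref{eq:tradeoff}, any adaptive choice of rules that keeps the rent polylogarithmic has $D_T\ge T/(\log T)^{O(1)}$.
\end{example}

\section{Conclusion}
Off-path play and mutual tracking do not by themselves change the order of the rent. With tame agents and a stationary rule with full-rank noise, it is asymptotic to $c^\star\log T$. Excitation, however, cannot be dispensed with. Under Assumption~\ref{ass:lower}, a rule with singular noise produces a polynomial rent, and a designer who knows the transition can lower that rent only by a matching distortion.

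Three questions remain open. We have not treated the trade-off for $n=2$, where the score is recurrent but does not hit points. The lower bound assumes a common estimator. Finally, when deviating agents face a stationary singular rule, we do not know the exact order of the rent beyond the square-root lower bound.

\end{document}
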